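# Rate Region of the (4,3,3) Systematic Regenerating Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $(n,k,d)=(4,3,3)$ regenerating codes that keep one uncoded copy of the message at fixed locations, while the parity symbols may change at every repair. We determine their rate region, allowing nonlinear codes. It is the cut-set region cut by one further inequality, $16\bar\alpha+22\bar\beta\ge 11$, and it lies strictly between the exact-repair and functional-repair regions. If the uncoded data must be split equally among three nodes, the inequality becomes $24\bar\alpha+33\bar\beta\ge17$. More generally, we determine the region for every placement of the uncoded data whose two largest shares are equal and at most $1/3$. We also determine the $(4,3,3)$ tradeoff among storage, bandwidth and the amount by which a repair may change a node. The converses rest on an inequality for two consecutive repairs. The new corner points of the systematic regions are approached by lifting explicit codes from a finite field to a truncated polynomial ring.

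## I. Introduction

A regenerating code [1] stores a message of size $B$ on $n$ nodes of size $\alpha$. Any $k$ nodes recover the message, and a failed node is replaced by downloading $\beta$ units from each of $d$ others. Under functional repair the new node may differ from the old one, and the optimal tradeoff is the cut-set bound [1]. Under exact repair the two must be identical. Tian [2] determined the exact-repair region for $(4,3,3)$ and found it to be strictly smaller. The exact-repair region is now known whenever $k=d$ [3], and for linear codes with general parameters [4].

One reason given in [2] for requiring exact repair is to keep the data in systematic form. This needs less than exact repair. The code in [2] stores two message bits and one parity bit on each node, and only the message bits have to come back unchanged. It is thus natural to ask how much of the gap found in [2] is the price of the systematic form.

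The relevant model, exact repair of the systematic part, is described in the survey [5], which notes that it was not known whether the three repair models differ. The closest constructions are those of Rashmi *et al.* [7] and Wu [6]. Both work at the minimum-storage point with $d=k+1$, keeping one symbol per node fixed and letting another change. We know of no published characterization of this model between the two extreme points.

In this work we give such a characterization for $(4,3,3)$. The systematic form accounts for part of the gap but not all of it, so the three models have three different rate regions. The size of that part depends on where the uncoded data are kept. The conventional layout, with three data nodes and one parity node, is strictly worse than an even spread, and both are strictly better than exact repair.

The main difficulty is achievability. At the new corner points, the fixed symbols must be independent and must occupy as much space as the converse allows. We first build small codes whose fixed symbols are numerous enough but dependent. We then perturb these symbols in a way that survives any number of repairs.

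Section II defines the problem and Section III states the results. Sections IV and V prove achievability and the converse, and Section VI concludes.

## II. Problem Definition

### A. Systematic Regenerating Codes

Write $I_n=\{1,\dots,n\}$. A *history* is a finite sequence of failed nodes.

**Definition 1.** A $(4,3,3)$ *functional-repair code* with parameters $(\alpha,\beta,B)$ stores a message $M$ that is uniform on a set of size $2^B$. After each history, node $i\in I_4$ holds a function $W_i$ of $M$ with at most $2^\alpha$ values, and any three of the $W_i$ determine $M$. If node $j$ fails next, each other node $i$ sends a function of $W_i$ with at most $2^\beta$ values. The new content $W_j'$ is a function of these three messages, and the other nodes are unchanged. All functions may be nonlinear and may depend on the history.

**Definition 2.** The code is *systematic* if $M=(X_1,X_2,X_3,X_4)$, where the components are independent and uniform (possibly constant), and $X_i$ is a function of $W_i$ after every history. Its *placement* is the vector $(H(X_i)/B)_{i\in I_4}$.

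**Definition 3.** For a probability vector $\mathbf x$, the region $\mathcal R(\mathbf x)$ consists of the pairs $(\bar\alpha,\bar\beta)$ with the following property. For every $\epsilon>0$ there is a systematic code with $\alpha/B\le\bar\alpha+\epsilon$ and $\beta/B\le\bar\beta+\epsilon$ whose placement is within $\epsilon$ of $\mathbf x$. The *systematic rate region* is $\mathcal R_{\rm sys}=\bigcup_{\mathbf x}\mathcal R(\mathbf x)$.

By space-sharing, the set of achievable triples $(\bar\alpha,\bar\beta,\mathbf x)$ is convex. It is also invariant under permutations of $\mathbf x$.

### B. Drift

The *drift* $\delta$ of a functional-repair code, systematic or not, is the supremum of $H(W_j'|W_j)$ over all histories and all $j$. Exact-repair codes have $\delta=0$. Achievable triples $(\bar\alpha,\bar\beta,\bar\delta)$ are defined as above, with $\delta/B\le\bar\delta+\epsilon$ in place of the systematic and placement requirements.

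### C. Review of the Known Regions

The functional-repair region [1] is given by
$$3\bar\alpha\ge1,\qquad 2\bar\alpha+\bar\beta\ge1,\qquad \bar\alpha+3\bar\beta\ge1,\qquad 6\bar\beta\ge1. \tag{1}$$
Its corner points are $(\frac13,\frac13)$, $(\frac25,\frac15)$ and $(\frac12,\frac16)$. The exact-repair region [2] is given by (1) together with $4\bar\alpha+6\bar\beta\ge3$. Its middle corner point is $(\frac38,\frac14)$.

## III. Main Results

**Theorem 1.** Let $\mathbf x$ be a placement with $x_1\ge x_2\ge x_3\ge x_4$.

(a) Every pair in $\mathcal R(\mathbf x)$ satisfies (1) and
$$8\bar\alpha+11\bar\beta\ge5+x_1+x_2. \tag{2}$$

(b) If $x_1\le\frac13$, every pair satisfying (1) and $8\bar\alpha+11\bar\beta\ge5+2x_1$ belongs to $\mathcal R(\mathbf x)$.

In particular, (1) and (2) characterize $\mathcal R(\mathbf x)$ whenever $x_1=x_2\le\frac13$.

Every placement has $x_1+x_2\ge\frac12$, with equality for the even placement. This gives the following corollary.

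**Corollary 1.** The region $\mathcal R_{\rm sys}$ is given by (1) and $16\bar\alpha+22\bar\beta\ge11$. The region $\mathcal R(\frac13,\frac13,\frac13,0)$ is given by (1) and $24\bar\alpha+33\bar\beta\ge17$.

Table I lists four regions, each strictly containing the next.

**Table I.** The $(4,3,3)$ rate regions.

| Requirement | Inequality added to (1) | Interior corner points | Least $\bar\beta$ at $\bar\alpha=\frac25$ |
|---|---|---|---|
| Functional repair [1] | none | $(\frac25,\frac15)$ | $0.200$ |
| Systematic | $16\bar\alpha+22\bar\beta\ge11$ | $(\frac{11}{28},\frac3{14}),\ (\frac{11}{26},\frac5{26})$ | $0.209$ |
| Three equal data nodes | $24\bar\alpha+33\bar\beta\ge17$ | $(\frac8{21},\frac5{21}),\ (\frac6{13},\frac7{39})$ | $0.224$ |
| Exact repair [2] | $4\bar\alpha+6\bar\beta\ge3$ | $(\frac38,\frac14)$ | $0.233$ |

The second theorem shows how the gap closes as repair is allowed to become inexact. Its case $\bar\delta=0$ recovers the region of [2].

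**Theorem 2.** For $(4,3,3)$ functional-repair codes, a triple $(\bar\alpha,\bar\beta,\bar\delta)$ with $\bar\delta\ge0$ is achievable if and only if it satisfies (1) and
$$4\bar\alpha+6\bar\beta+\bar\delta\ge3 .$$

## IV. Achievability Proof

Let $\mathbb F=\mathbb F_5$. In this section sizes are counted in symbols of $\mathbb F$. A stored symbol is a linear form in the message, which we identify with a vector of $\mathbb F^B$. As in [10], a code is described by a family of admissible states.

### A. Regular Schemes and a Lifting Lemma

Fix a set $D\in\{I_3,I_4\}$ of *data nodes*. A *scheme* with parameters $(\alpha,\beta,B,r)$ has fixed subspaces $U_i\subseteq\mathbb F^B$, of dimension $r$ for $i\in D$ and zero otherwise. These subspaces need not be independent.

The scheme also has a nonempty family of *states*. A state gives each node $j$ a list of $\alpha$ independent vectors, whose span we call $V_j$. The list consists of a fixed basis of $U_j$, some designated *copies*, and possibly other vectors. Each copy belongs to $U_i$ for a specified data node $i\ne j$.

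**Definition 4.** A scheme is *regular* if the following holds for every state and every failed node $j$. Each helper $a$ sends $\beta$ vectors of $V_a$, with span $S_a$. Node $j$ receives a new list, contained in $\sum_aS_a$, and the result is again a state. Moreover:

- **(R1)** Any three of the $V_i$ span $\mathbb F^B$. If $j\in D$, then $U_j+V_a+V_b=\mathbb F^B$ for any two helpers $a,b$.
- **(R2)** If $j\in D$, then $U_j$ has a basis in which each vector is either a copy sent by the helper that stores it, or a sum of two or three vectors sent by distinct helpers. No sent vector is used twice.
- **(R3)** $U_a+S_a=V_a$ for every helper $a\in D$.
- **(R4)** Each new copy taken from $U_a$ lies in $S_a$.

A direct sum of regular schemes with the same $D$ is regular, and the parameters add. A regular scheme for $D=I_4$ without copies is also regular for $D=I_3$, on setting $U_4=0$.

The next lemma shows that only the dimensions of the $U_i$ matter. It combines Hensel-type lifting with a symbol extension whose loss vanishes asymptotically, in the spirit of [11].

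**Lemma 1.** If there is a regular scheme with $|D|\,r=B$, then $(\alpha/B,\beta/B)$ is achievable with the placement that is uniform on $D$.

*Proof.* Let $\Lambda=\mathbb F[\varepsilon]/(\varepsilon^\ell)$. A *lift* of a vector over $\mathbb F$ is a vector over $\Lambda$ that reduces to it modulo $\varepsilon$. We use one standard fact.

$(\ast)$ *Let $\Phi:\Lambda^p\to\Lambda^q$ be linear with surjective reduction. Then $\Phi$ is surjective, and every vector in the kernel of the reduction has a lift in $\ker\Phi$.*

Indeed, some $q\times q$ minor of $\Phi$ is a unit, so $\Phi$ has a right inverse $\Psi$. If $v$ is any lift of the given vector, then $v-\Psi\Phi v$ is a lift in $\ker\Phi$.

Let $\Xi$ be the $B\times B$ matrix whose rows are the fixed bases of the $U_i$. Write $\Xi=P\,\mathrm{diag}(I,0)\,Q$ with $P$ and $Q$ invertible, and put
$$\widetilde\Xi=P\,\mathrm{diag}(I,\varepsilon I)\,Q .$$
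Let $\widetilde U_i$ be the $\Lambda$-span of the rows of $\widetilde\Xi$ that belong to node $i$.

A *lifted state* is obtained from a state by lifting every listed vector, subject to two conditions. The fixed bases are lifted to the rows of $\widetilde\Xi$, and every copy from $U_i$ is lifted to an element of $\widetilde U_i$. Every state has such a lift. The span $\widetilde V_j$ of a lifted list is free of rank $\alpha$. By (R1) and $(\ast)$, any three of the $\widetilde V_j$ generate $\Lambda^B$.

We claim that the repair of any node $j$ takes a lifted state to a lifted state. This is shown in three steps.

*Step 1: the sent vectors.* Suppose $j\in D$, and consider a basis vector $u$ from (R2). If $u$ is a copy, its helper sends the stored lift, which lies in $\widetilde U_j$. Otherwise $u=\sum_{a\in A}s_a$ with $|A|\ge2$. By (R1), the map
$$\widetilde U_j\oplus\bigoplus_{a\in A}\widetilde V_a\to\Lambda^B,\qquad (\tilde u,(\tilde s_a))\mapsto\tilde u-\sum_{a\in A}\tilde s_a$$
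has surjective reduction. By $(\ast)$ there are lifts $\tilde u\in\widetilde U_j$ and $\tilde s_a\in\widetilde V_a$ with $\tilde u=\sum_a\tilde s_a$, and helper $a$ sends $\tilde s_a$. These choices do not conflict, because no sent vector is used twice. The vectors $\tilde u$ reduce to a basis of $U_j$, so they generate $\widetilde U_j$.

Any other sent vectors, including all of them when $j\notin D$, are lifted arbitrarily within $\widetilde V_a$. Let $\widetilde S_a$ be the span of what helper $a$ sends.

*Step 2: the new copies.* A new copy from $U_a$ lies in $U_a\cap S_a$ by (R4). Consider the map $\Lambda^r\oplus\Lambda^\beta\to\widetilde V_a$ that subtracts a combination of the sent vectors from a combination of the basis of $\widetilde U_a$. Its reduction is surjective by (R3). Hence the copy has a lift in $\widetilde U_a\cap\widetilde S_a$, by $(\ast)$.

*Step 3: the remaining vectors.* All other vectors of the new list are lifted arbitrarily within $\sum_a\widetilde S_a$. This proves the claim.

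Now store $m\in\Lambda^B$ by letting each node hold the inner products of $m$ with its lifted list. By the claim, this is a functional-repair code for all histories. It has storage $\ell\alpha$ and bandwidth $\ell\beta$ over $\mathbb F$. Each data node always holds its own $\ell r$ of the $\ell B$ coordinates of $\widetilde\Xi m$ over $\mathbb F$.

The $\mathbb F$-linear map $m\mapsto\widetilde\Xi m$ has rank $B'\ge(\ell-1)B$. Choose $B'$ independent coordinates of it, and restrict $m$ to an $\mathbb F$-subspace on which these coordinates define a bijection onto $\mathbb F^{B'}$. With these coordinates as the message, the code is systematic. Each data node holds between $\ell r-B$ and $\ell r$ of them. Letting $\ell\to\infty$ completes the proof. ∎

### B. Four Regular Schemes

**1) Scheme $\mathsf A$, with parameters $(2,1,5,1)$ and $D=I_4$.** As in [6], [7], each node has one fixed and one changing symbol. The message is $(y_1,y_2,y_3,y_4,t)$. Node $i$ stores $y_i$, which spans $U_i$, and
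$$P_i=t+\sum_{k\ne i}p_{ik}y_k .$$
The coefficients form a state if, for each $k$, the three numbers $p_{ik}$ with $i\ne k$ are distinct. There are no copies.

Let node $j$ fail, and let $a,b,c$ be the helpers in any order. Choose nonzero $\gamma_a,\gamma_b,\gamma_c$ with sum zero such that $\sigma=\sum_a\gamma_ap_{aj}\ne0$. This is possible because only four of the six lines in the plane $\sum_a\gamma_a=0$ are excluded. Helper $a$ sends
$$s_a=\gamma_aP_a-(\gamma_bp_{ba}+\gamma_cp_{ca})\,y_a .$$
Then $\sum_as_a=\sigma y_j$, which gives (R2), and (R3) holds because $\gamma_a\ne0$. The space $U_j+V_a+V_b$ contains $P_a-P_b$, hence $y_c$, and hence $t$. Together with the recovery of $y_j$, this gives (R1).

The new $P_j$ is $\sigma^{-1}\sum_ap_{aj}s_a$ with its $y_j$ term removed. Its coefficient of $t$ is $1$, and its coefficient of $y_a$ is
$$p'_{ja}=\frac{\gamma_b(p_{bj}-p_{aj})}{\sigma}\,p_{ba}+\frac{\gamma_c(p_{cj}-p_{aj})}{\sigma}\,p_{ca}.$$
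The two weights are nonzero and sum to $1$. So $p'_{ja}$ differs from both $p_{ba}$ and $p_{ca}$, and the result is a state.

**2) Scheme $\mathsf L$, with parameters $(3,2,8,3)$ and $D=I_4$.** This is the layered exact-repair code of [9]. Each of the four triples of nodes holds three symbols with sum zero, one on each of its nodes. Take $U_i=V_i$, with no copies. Each lost symbol is, up to sign, a sum of two sent symbols, and (R1)–(R4) are immediate.

**3) Scheme $\mathsf C_4$, with parameters $(10,4,22,7)$ and $D=I_4$.** The message consists of $z_1,\dots,z_4\in\mathbb F$ and $Y_1,\dots,Y_4\in\mathbb F^6$, subject to $\sum_iY_i=0$. The space $U_i$ is spanned by $z_i$ and the entries of $Y_i$. For each $i\ne j$, node $j$ also stores the copy
$$C_{i,j}=z_i+f_{i,j}\cdot Y_i,\qquad f_{i,j}\in\mathbb F^6 .$$
The ten symbols on a node are independent, since the copies involve different $z_i$.

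Given $j$, label the other three nodes by $c\in\mathbb Z_3$ and put $v_c=f_{c,c+1}-f_{c,c-1}$. Call $j$ *ready* if the five vectors
$$v_0,\quad v_1,\quad v_2,\quad f_{j,1}-f_{j,0},\quad f_{j,2}-f_{j,0} \tag{3}$$
are independent. This does not depend on the labeling. The $f_{i,j}$ form a state if all four nodes are ready.

To repair a ready node $j$, complete (3) to a basis of $\mathbb F^6$ by a vector $v$, and use Table II.

**Table II.** Symbols sent by helper $c$ in scheme $\mathsf C_4$.

| Name | Symbol |
|---|---|
| copy | $C_{j,c}$ |
| $Q_c^+$ | $v_{c-1}\cdot Y_c+C_{c-1,c}$ |
| $Q_c^-$ | $v_{c+1}\cdot Y_c-C_{c+1,c}$ |
| $Q_c$ | $v\cdot Y_c+C_{c,c+1}-C_{c-1,c}$ |

Since $C_{c,c+1}-C_{c,c-1}=v_c\cdot Y_c$, we have
$$Q^+_{c+1}+Q^-_{c-1}=-v_c\cdot Y_j,\qquad Q_0+Q_1+Q_2=-v\cdot Y_j .$$
These four symbols and the three $C_{j,c}$ form a basis of $U_j$, which gives (R2). The first three rows of Table II give (R3). The space $U_j+V_a+V_b$ contains three of the $Y_i$, hence the fourth, and then the last $z_i$ through a copy. Together with the recovery of $U_j$, this gives (R1).

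The new copy from node $c$ is $Q_c^++Q_c$, so (R4) holds and
$$f'_{c,j}=f_{c,c+1}+v+v_{c-1}. \tag{4}$$
Node $j$ is still ready, because (3) has not changed. For node $c$, the five vectors to be tested can be taken to be
$$\begin{aligned}
f_{c,c+1}-f_{c,c-1}&=v_c, & f'_{c,j}-f_{c,c+1}&=v+v_{c-1},\\
f'_{c+1,j}-f_{c+1,c-1}&=v+v_c, & f'_{c-1,j}-f_{c-1,c+1}&=v+v_{c-1}+v_{c+1},
\end{aligned}$$
and $f_{j,c+1}-f_{j,c-1}$. The first four span $\langle v,v_0,v_1,v_2\rangle$, and the fifth lies outside this space. Thus all nodes are ready after the repair.

This argument used only the readiness of $j$. An initial state is therefore obtained by choosing the $f$'s to make one node ready and then applying (4).

**4) Scheme $\mathsf C_3$, with parameters $(8,3,17,6)$ and $D=I_3$.** The message consists of $z_1,z_2,z_3\in\mathbb F$ with $\sum_az_a=0$, and $Y_1,\dots,Y_4\in\mathbb F^5$ with $\sum_iY_i=0$. Below, $\{a,b,c\}=I_3$, and $U_a$ is spanned by $z_a$ and the entries of $Y_a$.

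A state consists of six vectors $g_a,h_a\in\mathbb F^5$ that span $\mathbb F^5$. We require their dependency $\sum_a\gamma_ag_a+\sum_a\eta_ah_a=0$, which is unique up to scale, to satisfy
$$\gamma_1\gamma_2\gamma_3\ne0,\qquad \sum_a\gamma_a\ne\sum_a\eta_a . \tag{5}$$
For example, the dependency may be $\sum_ag_a=\sum_ah_a$. By (5), the vectors $g_b,g_c,h_1,h_2,h_3$ form a basis for any $b\ne c$. The copies, stored at nodes $b$ and $4$ respectively, are
$$C_{a,b}=z_a+(g_b+h_a)\cdot Y_a,\qquad C_{a,4}=z_a+2h_a\cdot Y_a .$$
Node 4 also stores $Y_4$. The eight symbols on each node are independent, because $g_b+h_a\ne0$ and the $h_a$ are distinct.

*Repair of a data node $a$.* Use Table III, in which an empty entry means that nothing is sent.

**Table III.** Repair of data node $a$ in scheme $\mathsf C_3$.

| Helper $b$ | Helper $c$ | Helper $4$ | Recovered |
|---|---|---|---|
| $C_{a,b}$ | $C_{a,c}$ | $C_{a,4}$ | these three copies |
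| $z_b+C_{b,c}-C_{c,b}$ | $z_c+C_{c,b}-C_{b,c}$ | | sum $=-z_a$ |
| $(g_b-h_c)\cdot Y_b+C_{c,b}$ | | $(g_b-h_c)\cdot Y_4-C_{c,4}$ | sum $=-(g_b-h_c)\cdot Y_a$ |
| | $(g_c-h_b)\cdot Y_c+C_{b,c}$ | $(g_c-h_b)\cdot Y_4-C_{b,4}$ | sum $=-(g_c-h_b)\cdot Y_a$ |

The vectors $g_b+h_a$, $g_c+h_a$, $2h_a$, $g_b-h_c$, $g_c-h_b$ form a basis of $\mathbb F^5$, which gives (R2). Condition (R3) can be read from the table. The space $U_a$ together with any two other nodes contains all the $Y_i$ and all the $z$'s. With the recovery of $U_a$ and the equality $U_1+U_2+U_3=\mathbb F^{17}$, this gives (R1).

Half the sum of the last two symbols sent by helper $b$ is $z_b+(g_a'+h_b)\cdot Y_b$, where
$$g_a'=\tfrac12(g_b+g_c-h_b-h_c).$$
The same holds for helper $c$. We take these two symbols as the new copies, so (R4) holds and the only change is that $g_a'$ replaces $g_a$. The six vectors still span $\mathbb F^5$. Their dependency is now $2g_a'-g_b-g_c+h_b+h_c=0$, which satisfies (5).

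*Repair of node 4.* Helper $a$ sends the three symbols
$$\begin{aligned}
G_a&=C_{b,a}+C_{c,a}+z_a+(g_a+h_a)\cdot Y_a,\\
N_{a,c}&=(h_c-h_a)\cdot Y_a+C_{b,a}-C_{a,b},\\
N_{a,b}&=(h_b-h_a)\cdot Y_a+C_{c,a}-C_{a,c}.
\end{aligned}$$
The last two give (R3). For each $e\in I_3$ we have $G_e=-g_e\cdot Y_4+\sum_ah_a\cdot Y_a$, and therefore
$$G_e+N_{a,c}+N_{b,c}=-(g_e+h_c)\cdot Y_4\qquad\text{for all }e,c\in I_3 .$$
The vectors $g_e+h_c$ span the image of the hyperplane $\sum\gamma_a=\sum\eta_a$ under the map $(\gamma,\eta)\mapsto\sum\gamma_ag_a+\sum\eta_ah_a$. By (5) this image is all of $\mathbb F^5$, so $Y_4$ is recovered.

The new copies are
$$\tfrac13(G_a-N_{a,b}-N_{a,c})=z_a+2(h_a+w)\cdot Y_a,\qquad w=\tfrac16\sum_e(g_e-h_e),$$
so (R4) holds. Put $h_a'=h_a+w$ and $g_a'=g_a-w$ for all $a$. The sums $g_b+h_a$ are unchanged, so the copies on the data nodes keep the required form and the six vectors still span $\mathbb F^5$. Their dependency is now $\sum_ag'_a=\sum_ah'_a$, which satisfies (5).

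*Remark.* In $\mathsf C_4$ and $\mathsf C_3$ the fixed spaces already span $\mathbb F^B$. These two schemes are therefore systematic codes without any lifting. Both violate the exact-repair bound $4\alpha+6\beta\ge3B$, since $64<66$ and $50<51$. The scheme $\mathsf C_4$ works over every field, including the binary field.

### C. Achievability in Theorems 1 and 2

Each direct sum in Table IV has $|D|\,r=B$, so Lemma 1 applies to it.

**Table IV.** Direct sums giving the new corner points.

| $D$ | Scheme | $(\alpha,\beta,B,r)$ |
|---|---|---|
| $I_4$ | $4\mathsf A\oplus\mathsf L$ | $(11,6,28,7)$ |
| $I_4$ | $6\mathsf A\oplus\mathsf C_4$ | $(22,10,52,13)$ |
| $I_3$ | $\mathsf A\oplus2\mathsf L$ | $(8,5,21,7)$ |
| $I_3$ | $\mathsf A\oplus2\mathsf C_3$ | $(18,7,39,13)$ |

For $\frac14\le x\le\frac13$, the region given by (1) and $8\bar\alpha+11\bar\beta\ge5+2x$ has the corner points
$$\Big(\frac13,\frac13\Big),\qquad\Big(\frac{3-x}7,\frac{1+2x}7\Big),\qquad\Big(\frac{4+6x}{13},\frac{3-2x}{13}\Big),\qquad\Big(\frac12,\frac16\Big). \tag{6}$$
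We show that each is achievable with placement $(x,x,x,1-3x)$. The points and the placement are affine in $x$, so it suffices to treat $x=\frac14$ and $x=\frac13$.

The two middle points are given by Table IV. For $x=\frac13$, the first point is achieved by a single parity node. The last point is achieved by the code of [12], which assigns one message symbol to each pair of nodes and stores it on both. Here node $a\in I_3$ is the data node for its pair with node 4 and for its pair with the cyclically next node of $I_3$. Space-sharing over permutations of the nodes gives both end points for $x=\frac14$.

Now let $\mathbf x$ be any placement with largest share $x=x_1\le\frac13$. Since $3x\le1\le4x$, the vertices of the polytope $\{\xi:0\le\xi_i\le x,\ \sum\xi_i=1\}$ are the permutations of $(x,x,x,1-3x)$. The placement $\mathbf x$ lies in this polytope, so space-sharing achieves every point of (6) with placement $\mathbf x$. This proves Theorem 1(b). ∎

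For Theorem 2, the pairs satisfying (1) and $4\bar\alpha+6\bar\beta\ge3$ are achieved with zero drift [2]. Every other pair satisfying (1) lies in the triangle with vertices $(\frac38,\frac14)$, $(\frac12,\frac16)$ and $(\frac25,\frac15)$. The first two vertices are achieved with $\bar\delta=0$, and scheme $\mathsf A$ achieves the third with $\bar\delta=\frac15$. All three triples satisfy $4\bar\alpha+6\bar\beta+\bar\delta=3$, so space-sharing completes the achievability proof. ∎

## V. Converse Proof

The bounds (1) hold for every functional-repair code [1]. We also use the following form of one of them: after any history,
$$H(W_a,W_b)\ge B-\beta\qquad(a\ne b). \tag{7}$$
To see this, let a third node fail. The contents $W_a,W_b$ and the message from the fourth node determine the new content, and hence $M$.

### A. An Inequality for Two Consecutive Repairs

The argument below is in the style of Duursma's short proofs [8] of the bound of [2]. The difference is that no repair is assumed to be exact. We use instead the fact that a node that has just been repaired is a function of the messages it received.

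**Lemma 2.** Suppose that node $a$ has just been repaired and that the current contents are $W_a,W_b,W_c,W_d$. Let node $b$ fail next, and let $Z$ be any function of its new content $W_b'$. Then
$$H(Z|W_a)\le2\alpha+5\beta-2B+H(W_b,Z).$$

*Proof.* Let $S_b,S_c,S_d$ be the messages used to repair node $a$. They are functions of the current $W_b,W_c,W_d$ respectively. Let $T_c,T_d$ be the messages sent by nodes $c,d$ to repair node $b$, and put $E=(S_b,S_c,S_d,T_c,T_d)$. Then $E$ determines $W_a$, hence the message from $a$ to $b$, and hence $W_b'$ and $Z$.

Thus $(E,W_c)$ determines three nodes of the final configuration, and so determines $M$. Since $S_c$ and $T_c$ are functions of $W_c$,
$$B\le H(E)+H(W_c|S_c,T_c)\le H(E)+\alpha-H(S_c,T_c). \tag{8}$$
Likewise $(W_d,S_b,S_c,T_c)$ determines $(E,W_d)$, and hence $M$. This gives
$$B\le\alpha+\beta+H(S_c,T_c). \tag{9}$$
Finally, $(S_b,S_c,S_d)$ determines $W_a$, and $(W_a,T_c,T_d)$ determines $Z$. Therefore
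$$\begin{aligned}
H(E)&\le H(S_b,S_c,S_d,Z)+H(T_c,T_d|W_a,Z)\\
&=H(S_b,S_c,S_d,Z)+H(T_c,T_d|W_a)-H(Z|W_a)\\
&\le H(W_b,Z)+4\beta-H(Z|W_a).
\end{aligned} \tag{10}$$
Adding (8), (9) and (10) proves the lemma. ∎

### B. Converse Proof of Theorem 1

Consider a systematic code, and put $\Delta=3\alpha+5\beta-2B$. Let $W_1$ and $W_2$ be the contents of nodes 1 and 2 after the history $(1,2)$.

Apply Lemma 2 to these two repairs with $Z=X_2$. As $X_2$ is a function of the old content of node 2 as well as of the new one, the last term in the lemma is at most $\alpha$. Hence $H(X_2|W_1)\le\Delta$. Applying the lemma to the last two repairs of the history $(1,2,1)$, with $Z=X_1$, gives $H(X_1|W_2)\le\Delta$ in the same way.

Each $X_i$ is a function of $W_i$, and $X_1,X_2$ are independent. It follows that
$$\begin{aligned}
I(W_1;W_2)&=I(X_1;W_2)+I(W_1;W_2|X_1)\\
&\ge I(X_1;W_2)+I(W_1;X_2|X_1)\\
&=I(X_1;W_2)+I(W_1;X_2)\\
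&\ge H(X_1)+H(X_2)-2\Delta .
\end{aligned}$$
On the other hand, (7) gives $I(W_1;W_2)\le2\alpha+\beta-B$. Combining the two bounds yields
$$8\alpha+11\beta\ge5B+H(X_1)+H(X_2).$$
Dividing by $B$ and letting $\epsilon\to0$ in Definition 3 proves (2). ∎

### C. Converse Proof of Theorem 2

Apply Lemma 2 with $Z=W_b'$. The drift constraint gives $H(W_b,W_b')\le\alpha+\delta$, and (7) gives $H(W_b'|W_a)\ge B-\alpha-\beta$. Therefore
$$B-\alpha-\beta\le3\alpha+5\beta-2B+\delta,$$
which is $4\alpha+6\beta+\delta\ge3B$. ∎

## VI. Conclusion

For $(4,3,3)$ regenerating codes, keeping the data in systematic form has a positive cost, and this cost is strictly smaller than that of exact repair. We have determined it when the placement is free, and for every placement whose two largest shares are equal and at most $1/3$. The converse proofs in Section V use only histories of length at most three, while the codes support any number of repairs.

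Some cases remain open. When the two largest shares differ, the two parts of Theorem 1 need not meet, and for a share above $1/3$ we have given only an outer bound. We also do not know whether the four corner points of Table IV are attained by single codes, since Lemma 1 approaches them only asymptotically.
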